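# Relative-Shift Regression under Unknown Taxonomic Bias: Self-Calibration and Its Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing protocols detect different taxa with different and unknown efficiencies. Log-contrast regression absorbs this bias into its intercept but cannot handle zeros. Relative-shift regression handles zeros and aggregation, but the bias makes it misspecified. We show that the relative-shift model can be corrected from the outcome alone, without calibration samples.

Consider $n$ samples, $p\le n$ taxa, bounded coefficients, Gaussian noise of known variance, and efficiencies that differ by a factor of at most $\Lambda$. For every compositional design, nonconvex least squares has prediction error of order $p/n$, whatever the value of $\Lambda$. We develop two algorithms that together attain

$$\min\{\Lambda p/n,\ \sqrt{p/n}\}.$$

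Both rates hold up to logarithmic factors. The second algorithm solves a logarithmic number of convex programs, and its error and running time depend on $\Lambda$ only through $\log\Lambda$. Under a subexponential hardness assumption for learning parity with noise, no polynomial-time estimator improves the displayed rate by a power of $n$ when $p$ and $\Lambda$ are powers of $n$. Finally, if effects and efficiencies are both constant on $k$ clades of a taxonomic tree, a tree-guided estimator has error of order $\Lambda^{5/3}(k/n)^{2/3}$ for any number of taxa.

## 1 Introduction

Microbiome studies relate health outcomes to the relative abundances of microbial taxa, and these abundances are measured with systematic error. Extraction and amplification favor some taxa over others. McLaren et al. (2019) found that the distortion is well described by multiplying each true proportion by a taxon-specific efficiency and renormalizing. The efficiencies can differ by more than an order of magnitude. They are common to all samples processed by one protocol, so neither deeper sequencing nor replication removes their effect.

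The two main approaches to compositional regression respond differently to this bias. In the log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014), it changes only the intercept. That model, however, is undefined at zeros and does not respect the summing of proportions into higher taxa. Li, Li and Chen (2020) removed both defects with the relative-shift model, which is linear in the proportions. Building on Yan and Bien (2021), they proved a prediction bound of order $k\sqrt{\log(p)/n}$ when the coefficients are constant on $k$ clades. Their bound requires no eigenvalue condition, but it does require correctly measured proportions. They list measurement error and nonlinearity among their open directions.

Existing corrections address other settings. Efficiencies can be estimated from control specimens of known composition (McLaren et al., 2019; Clausen and Willis, 2022), provided the controls contain the taxa of interest. The errors-in-variables methods of Shi et al. (2022) and Li and Wang (2026) treat random, sample-specific errors in log-contrast models. We know of no guarantee for relative-shift regression under an unknown systematic bias.

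In this paper we determine what such a bias costs. The corrected regression function is a ratio of two linear forms, and its least squares criterion is nonconvex. Statistically, the bias costs at most a logarithmic factor. Computationally, it inflates the prediction error by the factor $\min\{\Lambda,\sqrt{n/p}\}$, up to subpolynomial terms when $p$ and $\Lambda$ are powers of $n$. The upper bounds hold for every design, under bounded coefficients and Gaussian noise of known variance. The matching lower bound is conditional on a cryptographic assumption and covers all polynomial-time estimators.

The main algorithmic contribution is an additive reweighting scheme whose guarantee depends only logarithmically on $\Lambda$. It therefore tolerates a protocol that nearly fails to detect the taxa that determine the outcome.

Several ingredients have precedents:

- Our first algorithm is of the perceptron type analyzed by Kakade et al. (2011). Hardt et al. (2018) exploited a related one-point convexity of rational functions.
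- Reweighting by a previous denominator goes back to Sanathanan and Koerner (1963). The optimality condition behind our contraction argument resembles that of log-optimal portfolios (Bell and Cover, 1980).
- Diakonikolas et al. (2023) gave statistical-query evidence of a quadratic gap in noisy classification, also caused by a rare hidden subpopulation. Our lower bound is a reduction, and it follows the gap through the whole range of $\Lambda$.

## 2 Relative-Shift Regression under Taxonomic Bias

Let $x_i\in\mathbb S^{p-1}$ be the observed composition of sample $i$, and let $b_j>0$ be the reciprocal of the efficiency of taxon $j$. The true composition has entries

$$\pi_{ij}(b)=\frac{b_jx_{ij}}{b^Tx_i}.$$

We assume that the relative-shift model holds for the true composition:

$$y_i=\sum_{j=1}^p\beta_j^*\,\pi_{ij}(b^*)+\varepsilon_i,\qquad i=1,\ldots,n. \tag{1}$$

Put $a_j=b_j\beta_j$ and $\theta=(a,b)$. The mean response is then

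$$f_i(\theta)=\frac{a^Tx_i}{b^Tx_i}.$$

We write $f^*=f(\theta^*)$. The loss of a prediction $\hat f\in\mathbb R^n$ is $\mathcal L=n^{-1}\|\hat f-f^*\|^2$.

The bias cannot be ignored. Take $p=2$, $\beta^*=(0,1)$ and $b^*=(1,\Lambda)$, and divide the samples equally among $(1,0)$, $(1/2,1/2)$ and $(0,1)$. Every prediction that is linear in $x_i$ has loss at least $(\Lambda-1)^2/\{18(\Lambda+1)^2\}$, however large $n$ is.

Model (1) keeps the advantages of both approaches. Zeros need no replacement, and taxa with equal $(\beta_j,b_j)$ can be merged. A change of protocol alters $b$ and leaves $\beta$ unchanged. Moreover, the outcome calibrates the protocol.

**Proposition 1.** *Suppose no nonzero quadratic form vanishes at all of $x_1,\ldots,x_n$. If $f(\theta)=f^*$, then $\beta=\beta^*$. If in addition $\beta^*$ is not constant, then $b$ is proportional to $b^*$.*

The condition holds for generic designs with $n\ge p(p+1)/2$. None of the prediction results below requires it.

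## 3 Model Fitting Algorithms

Given $M>0$ and $\Lambda\ge1$, define a convex cone and a polytope by

$$\mathcal K=\{(a,b):|a_j|\le Mb_j\text{ for all }j\},\qquad \Theta=\{(a,b)\in\mathcal K:1\le b_j\le\Lambda\text{ for all }j\}.$$

The algorithms take $M$, $\Lambda$ and the noise level $\sigma$ as inputs.

### 3.1 Projected Score Iteration

Rescale the response so that $\sigma=1$, and define

$$F(\theta)=\frac1n\sum_{i=1}^n\{y_i-f_i(\theta)\}\,\big(x_i,\,-f_i(\theta)x_i\big)\in\mathbb R^{2p}.$$

This is the least squares score with its denominators removed. Direct substitution gives, for $\theta'=(a',b')$,

$$\langle F(\theta),\theta'-\theta\rangle=\frac1n\sum_{i=1}^n (b'^Tx_i)\{y_i-f_i(\theta)\}\{f_i(\theta')-f_i(\theta)\}. \tag{2}$$

Without noise, $F(\theta)$ therefore points toward $\theta^*$ unless $f(\theta)=f^*$.

**Algorithm 1.** Let $K\subseteq\Theta$ be a polytope containing $\theta_1=(0,\mathbf 1)$. Set

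$$d=2\Lambda(1+M)\sqrt p,\quad \Gamma=(\|y\|_\infty+M)(1+M),\quad N=\lceil(nd\Gamma)^2\rceil,\quad \lambda=\frac{d}{\Gamma\sqrt N}.$$

Let $\theta_{r+1}$ be the Euclidean projection of $\theta_r+\lambda F(\theta_r)$ onto $K$. Among $\theta_1,\ldots,\theta_N$, return the iterate with the smallest residual sum of squares.

For the polytopes used below, the running time is polynomial in $n$, $p$, $\Lambda$, $M/\sigma$ and $\|y\|_\infty/\sigma$.

### 3.2 Additive Reweighting

When $\Lambda$ is large, a few samples can dominate (2), so a small score says little about the remaining samples. Our second algorithm builds $\theta$ as a sum of increments. Each increment must fit well on the samples where it has weight. A logarithmic reward spreads that weight as widely as possible.

Assume $p\le n$, fix a failure probability $\delta$, and set

$$R=\lceil4\log\{n\Lambda(1+M/\sigma)\}\rceil,\quad \tilde\sigma^2=R\sigma^2,\quad u=\log(6pR/\delta),\quad \tau=3\tilde\sigma(\tilde\sigma+M)\,u\sqrt{p/n}.$$

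Draw independent $g^{(1)},\ldots,g^{(R)}\sim N(0,\tilde\sigma^2I_n)$, with average $\bar g$, and put $y^{(r)}=y+g^{(r)}-\bar g$. Under Gaussian noise, the $y^{(r)}$ are independent $N(f^*,\tilde\sigma^2I_n)$ vectors. This is Gaussian data thinning (Neufeld et al., 2024).

Append the vertices of the simplex to the design as $x_{n+1},\ldots,x_{n+p}$. Assign multiplicity $m_i=1$ to each sample and $m_{n+j}=n/p$ to each vertex, so that $\sum_im_i=2n$.

**Algorithm 2.** Start from $\theta_0=(0,\mathbf 1)$. In round $r=1,\ldots,R$, let $\theta_{r-1}=(a_{r-1},b_{r-1})$ be the current value. For a candidate increment $\phi=(a,b)\in\mathcal K$, define

$$w_i=\frac{b^Tx_i}{b_{r-1}^Tx_i},\qquad W(\phi)=\sum_{i=1}^{n+p}m_iw_i,$$

$$G(\phi)=\sum_{i=1}^nw_i\Big[\{y_i^{(r)}-f_i(\phi)\}^2-\tilde\sigma^2\Big]+2\tau W(\phi),$$

where terms with $w_i=0$ are zero. Choose $\phi_r$ to maximize

$$\Psi(\phi)=\sum_{i=1}^{n+p}m_i\log(1+w_i)-\frac{G(\phi)}{6\tau} \tag{3}$$

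over $\{\phi\in\mathcal K:W(\phi)\le40n\}$, up to an additive error of $1/32$. Set $\theta_r=\theta_{r-1}+\phi_r$. Return $\theta_R$.

Both $w_i$ and $w_if_i(\phi)$ are linear in $\phi$. Hence each term $w_i\{y_i^{(r)}-f_i(\phi)\}^2$ is the square of a linear function divided by a nonnegative linear function. It follows that $G$ is convex and positively homogeneous, and therefore subadditive.

Thus (3) is a concave maximization over a polytope, and only constant accuracy is needed. The ellipsoid method completes all rounds in time polynomial in $n$, $\log\Lambda$ and the input length. The output belongs to model (1), with $\hat b>0$ and $\|\hat\beta\|_\infty\le M$.

### 3.3 Taxonomic-Tree-Guided Constraint

Let $T$ be a $p$-leafed tree. Let $A$ be its indicator matrix, whose columns mark the leaves below each node, including the root. The Node $\ell_1$ penalty of Li, Li and Chen (2020), applied to all nodes, induces the norm $\|v\|_T=\min\{\|\gamma\|_1:A\gamma=v\}$. To use the taxonomy, we run Algorithm 1 on

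$$K_T=\{(a,b)\in\Theta:\ \|a\|_T\le kM\Lambda,\ \|b\|_T\le k\Lambda\}.$$

Each projection is a convex quadratic program in the intermediate coefficients $\gamma$.

## 4 Theory

We state the assumptions and results here and give the proofs in the Appendix. The letter $C$ denotes an absolute constant whose value may change.

**Assumption 1.** The errors in (1) are independent $N(0,\sigma^2)$, and $\sigma$ is known.

**Assumption 2.** The design is fixed, and each $x_i$ has nonnegative entries that sum to one.

**Assumption 3.** For known $M$ and $\Lambda$, we have $\|\beta^*\|_\infty\le M$ and $\max_jb_j^*/\min_jb_j^*\le\Lambda$.

The scale of $b^*$ is immaterial, so we take $\theta^*\in\Theta$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $2\le p\le n$ and $0<\delta<1/2$. Put $D=p\log n+\log(1/\delta)$. Each of the following statements holds with probability at least $1-\delta$.*

*(a) Any least squares estimator over $\Theta$ satisfies $\mathcal L\le C\sigma^2D/n$.*

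*(b) Algorithm 1 with $K=\Theta$ satisfies $\mathcal L\le C\Lambda\sigma^2D/n$.*

*(c) Algorithm 2 satisfies*

$$\mathcal L\le C\sigma(\sigma+M)\,R^2\log(pR/\delta)\sqrt{p/n}.$$

By part (c), consistent prediction in polynomial time needs only $n\gg p$, up to factors polylogarithmic in $n$ and $\Lambda$. This is essentially the sample size needed in the absence of bias.

Parts (b) and (c) are both slower than part (a). We show that this loss is unavoidable under the following assumption.

**Assumption 4** (learning parity with noise). An algorithm receives independent pairs $(v,\chi)$, with $v$ uniform on $\mathbb F_2^\ell$ and $\chi\in\{\pm1\}$. Under the null, $\chi$ is an independent fair sign. Under the alternative, $E(\chi\mid v)=\frac12(-1)^{\langle v,s\rangle}$ for a fixed, uniformly drawn secret $s$. No randomized algorithm with running time $2^{O(\sqrt\ell)}$ is correct with probability $2/3$ under both hypotheses for all large $\ell$.

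Hardness at this level is used in cryptography (Yu and Zhang, 2016). The algorithm of Blum et al. (2003) takes time $2^{O(\ell/\log\ell)}$, far above the assumed limit.

**Definition 1.** Fix $M=\sigma=1$, $0<\rho<1$ and $\alpha>0$. An estimator $\hat f(X,y)\in\mathbb R^n$ *has exponent $\omega$* if the following holds for all large $n$. For every $p\le n^\rho$, and every instance of Assumptions 1–3 with $\Lambda=n^\alpha$, we have $\mathcal L\le n^{-\omega}$ with probability at least $2/3$.

The estimator may be randomized, and its output need not belong to model (1). A polynomial-time estimator reads the data to polynomially many bits.

**Theorem 2.** *Under Assumption 4, no polynomial-time estimator has an exponent larger than*

$$\max\{1-\rho-\alpha,\ (1-\rho)/2\}.$$

*This remains true if the taxa are known to form two groups, of unknown membership, on each of which $\beta^*$ and $b^*$ are constant.*

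**Corollary 1.** *In the setting of Definition 1, the supremum of the exponents of all estimators is $1-\rho$. Under Assumption 4, the supremum over polynomial-time estimators is $\max\{1-\rho-\alpha,(1-\rho)/2\}$.*

The transition occurs at $\Lambda=\sqrt{n/p}$. Below it, the best efficient error grows linearly in $\Lambda$, up to subpolynomial factors. Above it, further bias leaves the exponent unchanged.

We now allow $p>n$. Following Yan and Bien (2021), an aggregating set is a set of nodes whose clades partition the leaves.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $0<\delta<1/2$. Suppose $\beta^*$ and $b^*$ are both constant on each clade of an unknown aggregating set with at most $k$ nodes. Then, with probability at least $1-\delta$, Algorithm 1 with $K=K_T$ satisfies*

$$\mathcal L\le C\Lambda^{5/3}\Big(\frac{\sigma^2Mk}{n}\Big)^{2/3}+C\Lambda\,\frac{\sigma^2\log(1/\delta)}{n}.$$

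The bound involves neither $p$ nor the shape of the tree. For fixed $\Lambda$, it is of smaller order than the bound $k\sqrt{\log(p)/n}$ of Li, Li and Chen (2020), although the bias is now unknown. The exponent $2/3$ comes from the entropy of functions of bounded variation, as in Mammen and van de Geer (1997).

## 5 Discussion

Under Assumptions 1–3, the relative-shift model can tolerate unknown taxonomic bias while keeping its treatment of zeros and aggregation. Under Assumption 4 as well, the worst-case polynomial cost of doing so is entirely computational, and Corollary 1 gives its exponent.

Several questions remain. First, Algorithm 2 compares weighted residuals with the noise variance, so homoscedasticity is essential to its analysis. Second, we do not claim that Theorem 3 is optimal, and a tree-guided method with logarithmic dependence on $\Lambda$ would be valuable. Third, we treat the observed proportions as exact and omit counting noise and auxiliary covariates. Finally, the constants in both algorithms were chosen for the proofs, and we have not studied their numerical performance.

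## Appendix: Proofs of the Theoretical Results

Write $\Delta(\theta)=f(\theta)-f^*$, and let $\odot$ denote the entrywise product. Except in the proof of Theorem 1(c), we rescale so that $\sigma=1$.

### Proof of Proposition 1

The quadratic form $(a^Tx)(b^{*T}x)-(a^{*T}x)(b^Tx)$ vanishes at every $x_i$, so it is zero. Its coefficient of $x_j^2$ is $b_jb_j^*(\beta_j-\beta_j^*)$, which gives $\beta=\beta^*$. Its coefficient of $x_jx_l$ is then $(\beta_j^*-\beta_l^*)(b_jb_l^*-b_lb_j^*)$. Hence $b_j/b_j^*=b_l/b_l^*$ whenever $\beta_j^*\ne\beta_l^*$. If $\beta^*$ is not constant, these pairs form a connected graph on the taxa. ∎

### Proof of Theorem 1(a) and (b)

**Lemma 1.** *Let $2\le p\le n$ and fix $w\in(0,\infty)^n$. With probability at least $1-\delta$,*

$$|\langle\varepsilon,w\odot\Delta(\theta)\rangle|\le C\sqrt D\,\|w\odot\Delta(\theta)\|\quad\text{for all }\theta\in\Theta.$$

*Proof.* We use Warren's bound in the form given by Goldberg and Jerrum (1995): $m\ge q$ real polynomials of degree at most $r$ in $q$ variables have at most $(8erm/q)^q$ sign patterns in $\{-,0,+\}^m$.

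Put $v=w\odot\Delta(\theta)$. Consider the signs of $v_i-(l/n)v_{i'}$ for all $i,i'\le n$ and all integers $|l|\le n$. After clearing positive denominators, these are the signs of at most $3n^3$ quadratic polynomials in $\theta$. There are thus at most $e^{Cp\log n}$ patterns.

For $v\ne0$, the pattern determines an index $i'$ that maximizes $|v_{i'}|$, the sign of $v_{i'}$, and every ratio $v_i/v_{i'}$ to within $1/n$. Normalize so that $\|v\|_\infty=1$, and select one representative $v'$ for each pattern. Then $\|v-v'\|_\infty\le1/n$ and $\|v'\|\le2\|v\|$.

By Gaussian tail bounds and a union bound, with probability at least $1-\delta$, every representative satisfies $|\langle\varepsilon,v'\rangle|\le C\sqrt D\|v'\|$, and $\|\varepsilon\|_1/n\le C\sqrt D$. The claim follows from $|\langle\varepsilon,v\rangle|\le|\langle\varepsilon,v'\rangle|+\|\varepsilon\|_1/n$ and $\|v\|\ge1$. ∎

A least squares estimator satisfies $\|\hat\Delta\|^2\le2\langle\varepsilon,\hat\Delta\rangle$. Lemma 1 with $w=\mathbf 1$ proves (a).

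For part (b), put $w_i^*=b^{*T}x_i\in[1,\Lambda]$. For $w\in[1,\Lambda]^n$, define

$$\Xi(w)=\sup_{\theta\in K}\Big\{4|\langle\varepsilon,w\odot\Delta(\theta)\rangle|-\sum_iw_i\Delta_i(\theta)^2\Big\}.$$

**Lemma 2.** *If $\theta^*\in K$, the output of Algorithm 1 satisfies $\|\hat\Delta\|^2\le\Xi(w^*)+2\Xi(\mathbf 1)+4$.*

*Proof.* The diameter of $K$ is at most $d$, and $\|F\|\le\Gamma$ on $K$. Projection is nonexpansive, so

$$\|\theta_{r+1}-\theta^*\|^2\le\|\theta_r-\theta^*\|^2-2\lambda\langle F(\theta_r),\theta^*-\theta_r\rangle+\lambda^2\Gamma^2.$$

Summing over $r\le N$ shows that some iterate has $\langle F(\theta_r),\theta^*-\theta_r\rangle\le d\Gamma/\sqrt N\le1/n$. Let $\Delta$ be its error, and put $S=\sum_iw_i^*\Delta_i^2$. By (2),

$$S\le\langle\varepsilon,w^*\odot\Delta\rangle+1\le\tfrac14\{S+\Xi(w^*)\}+1.$$

Hence $3\|\Delta\|^2\le3S\le\Xi(w^*)+4$.

The selection rule gives $\|\hat\Delta\|^2-2\langle\varepsilon,\hat\Delta\rangle\le\|\Delta\|^2-2\langle\varepsilon,\Delta\rangle$. Apply $4|\langle\varepsilon,\Delta(\theta)\rangle|\le\|\Delta(\theta)\|^2+\Xi(\mathbf 1)$ on both sides. This yields $\|\hat\Delta\|^2\le3\|\Delta\|^2+2\Xi(\mathbf 1)$, and the lemma follows. ∎

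For $v=w\odot\Delta$ we have $\sum_iw_i\Delta_i^2\ge\|v\|^2/\Lambda$. On the event of Lemma 1, therefore,

$$\Xi(w)\le\sup_{z\ge0}\,(C\sqrt Dz-z^2/\Lambda)\le C\Lambda D.$$

Use this for $w^*$ and $\mathbf 1$, each with failure probability $\delta/2$. Lemma 2 then proves (b). ∎

### Proof of Theorem 1(c)

In a given round, write $\mathcal E(\phi)=\sum_{i\le n}w_i\Delta_i(\phi)^2$.

**Step 1: the noise.** We claim that, with probability at least $1-\delta$, in every round

$$\mathcal E(\phi)+\tau W(\phi)\le G(\phi)\le\mathcal E(\phi)+3\tau W(\phi)\quad\text{for all }\phi\in\mathcal K. \tag{4}$$

Condition on the earlier rounds. Then $\pi_{ij}=\pi_{ij}(b_{r-1})$ is fixed, and $\tilde\varepsilon=y^{(r)}-f^*$ is $N(0,\tilde\sigma^2I_n)$. Write $a_j=b_j\beta_j$ with $|\beta_j|\le M$. For $i\le n$,

$$w_i=\sum_j\pi_{ij}w_{n+j},\qquad w_if_i(\phi)=\sum_j\pi_{ij}w_{n+j}\beta_j.$$

Expanding the square gives

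$$G-\mathcal E-2\tau W=\sum_{j=1}^pw_{n+j}\sum_{i=1}^n\pi_{ij}\big\{(\tilde\varepsilon_i^2-\tilde\sigma^2)+2f_i^*\tilde\varepsilon_i-2\beta_j\tilde\varepsilon_i\big\}. \tag{5}$$

Put $n_j=\sum_i\pi_{ij}\ge\sum_i\pi_{ij}^2$ and $\nu=n/p\ge1$. Lemma 1 of Laurent and Massart (2000) implies that, for independent standard normal $Z_i$ and $c_i\ge0$,

$$\Big|\sum_ic_i(Z_i^2-1)\Big|\le2\|c\|\sqrt u+2\|c\|_\infty u$$

with probability at least $1-2e^{-u}$. Combine this with Gaussian tail bounds for $\sum_i\pi_{ij}f_i^*\tilde\varepsilon_i$ and $\sum_i\pi_{ij}\tilde\varepsilon_i$. Outside an event of probability $6e^{-u}$, the absolute value of the $j$th inner sum in (5) is at most

$$2\tilde\sigma^2(\sqrt{n_ju}+u)+4\tilde\sigma M\sqrt{2n_ju}\le\tau(n_j+\nu)$$

for all $|\beta_j|\le M$. Here we used $u\ge1$, $\sqrt{n_j}\le(n_j+\nu)/(2\sqrt\nu)$ and $1\le(n_j+\nu)/\sqrt\nu$.

Since $\sum_jw_{n+j}(n_j+\nu)=W$, a union bound over $j$ and $r$ proves (4). We work on this event from now on.

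**Step 2: each increment is accurate.** We have $\Psi(\phi_r)\ge\Psi(0)-1/32=-1/32$. Also, $\log(1+w)\le w/12+1.57$ for $w\ge0$. With (4), this gives

$$\frac{G(\phi_r)}{6\tau}\le\frac{W(\phi_r)}{12}+3.2n\le\frac{G(\phi_r)}{12\tau}+3.2n.$$

So $G(\phi_r)\le39n\tau$, and (4) yields

$$\mathcal E(\phi_r)\le39n\tau,\qquad W(\phi_r)\le39n. \tag{6}$$

**Step 3: the denominator grows on all samples.** Define the potential

$$\Phi_r=\sum_{i=1}^{n+p}m_i\frac{b^{*T}x_i}{b_r^Tx_i}.$$

Let $\phi^*=\theta^*/(4\Phi_{r-1})$. Denote the round-$r$ weights of $\phi^*$ by $v_i$ and those of $\phi_r$ by $w_i$. Then $\sum_im_iv_i=1/4$. Since $m_i\ge1$, each $v_i\le1/4$.

We have $\mathcal E(\phi^*)=0$, so (4) gives $G(\phi^*)\le3\tau/4$. By (6), the point $\phi_r+\phi^*$ is feasible for (3). Subadditivity of $G$ and the inequality $\log(1+z)\ge z-z^2/2$ now give

$$\begin{aligned}
\frac1{32}&\ge\Psi(\phi_r+\phi^*)-\Psi(\phi_r)\\
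&\ge\sum_im_i\log\Big(1+\frac{v_i}{1+w_i}\Big)-\frac18\\
&\ge\frac{\Phi_r}{4\Phi_{r-1}}-\frac1{32}-\frac18.
\end{aligned}$$

Therefore $\Phi_r\le\frac34\Phi_{r-1}$. Since $\Phi_0\le2n\Lambda$, the choice of $R$ gives $\Phi_R\le2/(1+M/\sigma)$.

**Step 4: combining the increments.** The fitted value $f_i(\theta_R)$ is a convex combination of $f_i(\theta_0)=0$ and the values $f_i(\phi_r)$. The coefficient of $f_i(\theta_0)$ is $1/b_R^Tx_i$. These coefficients sum over $i$ to at most $\Phi_R$, because $b^{*T}x_i\ge1$. The coefficient of $f_i(\phi_r)$ is at most its round-$r$ weight $w_i$, because $b_R\ge b_{r-1}$.

Jensen's inequality and (6) yield

$$\|\Delta(\theta_R)\|^2\le M^2\Phi_R+39nR\tau\le2M\sigma+39nR\tau.$$

Finally, $\tau\le3R\sigma(\sigma+M)u\sqrt{p/n}$, which proves (c). ∎

### Proof of Theorem 2

Decreasing $\alpha$ shrinks the model, so we may assume $\alpha\le(1-\rho)/2$. Suppose a polynomial-time estimator has exponent $\omega=1-\rho-\alpha+\eta$ for some $\eta>0$. After decreasing $\rho$, $\alpha$ and $\eta$ slightly, we may take them rational. We construct a test that contradicts Assumption 4.

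**Step 1: parameters.** Let $h=\lceil\sqrt\ell\,\rceil$. For a constant integer $q$, set

$$t=qh,\quad\mu=2^{-t},\quad H=(eq)^h,\quad n=2^{\lceil t/\alpha\rceil},\quad p_0=2t\,2^h.$$

Choose $q$ so large that, for all large $h$,

$$p_0\le n^\rho,\qquad64p_0H^6\le n^\eta,\qquad H^2\le2^t.$$

For large $h$ we also have $t\le2^h\le H$.

Let $J$ be the largest power of two with $Jp_0\le n^\rho$, and put $n_0=n/J$. Then

$$2^t\le n^\alpha\le2^{t+1},\qquad4^t\le n^{1-\rho}\le n_0\le2p_0n^{1-\rho}.$$

Define $\kappa=2^t/(\sqrt{n_0}H^3)$. These inequalities give

$$\kappa\le H^{-3},\qquad\sqrt{n_0}\,\kappa\mu=H^{-3},\qquad n^{-\omega}\le\kappa^2\mu/16. \tag{7}$$

We need subspaces $V_1,\ldots,V_t$ of $\mathbb F_2^{h^2}$, each of dimension $h$, such that any $h$ of them span the whole space. Identify the space with $\mathbb F_{2^h}^h$. Take $V_j$ to be the line over $\mathbb F_{2^h}$ spanned by $(1,\gamma_j,\ldots,\gamma_j^{h-1})$, for distinct field elements $\gamma_j$. The Vandermonde determinant gives the required property.

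**Step 2: an ideal experiment.** The design has $J$ independent blocks. Each block has $n_0$ samples, its own $p_0$ taxa, and its own uniform secret $s\in\mathbb F_2^{h^2}$.

The taxa of a block are the triples $(j,v,c)$ with $j\le t$, $v\in V_j$ and $c\in\{\pm1\}$. The type of a taxon is $c(-1)^{\langle v,s\rangle}$. Taxa of type $+1$ have $(\beta^*,b^*)=(\kappa,1)$. Taxa of type $-1$ have $(\beta^*,b^*)=(-\kappa,2^t)$.

Each sample chooses $(v_j,c_j)$ uniformly and independently for every $j\le t$, and gives each chosen taxon the proportion $1/t$. Responses follow (1). Every realization is an instance covered by Definition 1.

Call a sample *pure* if all its taxa have type $+1$. Samples are pure independently with probability $\mu$. Put $\psi_i=1$ for pure samples and $\psi_i=-1$ for the others. A sample with $z$ taxa of type $-1$ has mean

$$f_i^*=\kappa\,\frac{t-z-2^tz}{t-z+2^tz}.$$

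Consequently, for large $h$,

$$|f_i^*-\kappa\psi_i|\le2\kappa t\mu\le\kappa/2. \tag{8}$$

Run the estimator. Let $\mathcal P=\{i:\hat f_i>0\}$ if this set has at most $2n\mu$ elements, and let $\mathcal P$ be empty otherwise.

By (8), a prediction on the wrong side of zero has squared error at least $\kappa^2/4$. By (7), with probability at least $2/3$ there are at most $n\mu/4$ such predictions. The number of pure samples lies between $3n\mu/4$ and $5n\mu/4$ with probability tending to one. Hence, for an independent uniform index $I$ and large $h$,

$$\Pr(I\in\mathcal P,\ I\text{ pure})\ge\mu/4,\qquad\Pr(I\in\mathcal P)\le2\mu. \tag{9}$$

**Step 3: generating a block from parity samples.** Pad each parity vector with uniform bits to length $h^2$. Multiply each label by $(-1)^{\langle v,s'\rangle}$, where $s'$ is uniform and common to the block. Under the alternative, we now have parity samples with a fresh uniform secret $s$. Under the null, the labels remain fair.

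Given a pair $(v,\chi)$, draw a uniform subset $S\subseteq\{1,\ldots,t\}$ and uniform signs $c_j$. Then proceed as follows.

- If $|S|\ge h$, draw $(v_j)\in\prod_jV_j$ uniformly subject to $\sum_{j\in S}v_j=v$, and set $\xi=\chi\prod_{j\in S}c_j$.
- If $|S|<h$, draw $(v_j)$ uniformly, and let $\xi$ be a fair sign.

Bangachev et al. (2025) likewise write a dense parity as a short sum.

By the spanning property, the resulting composition is distributed as in Step 2 and is independent of $S$. The average over all $S$ of the product of the types in $S$ equals the indicator of purity. Under the alternative, therefore,

$$E(\xi_i\mid x_i,s)=\tfrac12\big(1\{i\text{ pure}\}-\zeta_i\big),\qquad|\zeta_i|\le\mu\sum_{l<h}\binom tl\le\mu H. \tag{10}$$

We next convert $\xi_i$ into a nearly Gaussian response, in the spirit of Ma and Wu (2015). Let $\xi_i'=\xi_i$ with probability $4/5$, and $\xi_i'=-1$ otherwise. Its conditional mean is $(\psi_i-2\zeta_i)/5$.

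Independently, let $U_i$ be the absolute value of a $N(\kappa,1)$ variable. With probability $\min\{1,5\tanh(\kappa U_i)\}$, set $y_i=\xi_i'U_i$. Otherwise let $y_i$ be $U_i$ times a fair sign.

The *simulated experiment* chooses $I$ uniformly and generates the block containing $I$ in this way. It then replaces $y_I$ by an independent $N(-\kappa,1)$ variable. The other blocks are generated as in Step 2. Under the alternative, the triple consisting of $I$, the design and the secrets has the same law in both experiments.

**Step 4: the two experiments are close.** Work under the alternative and condition on that triple. We show that the two laws of $y$ are within total variation distance $\upsilon=O(H^{-2})$, uniformly in the conditioning.

A $N(\kappa\psi_i,1)$ variable has absolute value distributed as $U_i$. Given that value, its sign has mean $\psi_i\tanh(\kappa U_i)$. When $\kappa U_i\le1/5$, the simulated sign has mean $(\psi_i-2\zeta_i)\tanh(\kappa U_i)$. The chi-squared divergence of the simulated sign from the Gaussian one is then at most $5(\mu H\kappa U_i)^2$.

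The probability that some $\kappa U_i$ exceeds $1/5$ is at most $2n\exp\{-(H^3/5-1)^2/2\}=o(H^{-2})$. Since $EU_i^2\le2$, the inequalities of Pinsker and Jensen show that replacing the converted responses by $N(\kappa\psi_i,1)$ variables costs at most

$$\sqrt{5n_0}\,\kappa\mu H+o(H^{-2})=O(H^{-2})$$

in total variation.

Replacing the held-out response by $N(\kappa\psi_I,1)$ costs at most $\kappa\le H^{-3}$. Moving the means in the block from $\kappa\psi_i$ to $f_i^*$ costs at most $\sqrt{n_0}\,\kappa t\mu\le H^{-2}$, by (7) and (8). Adding the three terms proves the claim.

**Step 5: the test.** Run the estimator in the simulated experiment, stopping it at its polynomial time bound, and compute

$$Z=\xi_I\,1\{I\in\mathcal P\}.$$

Given $I$, the design and the secrets, $\xi_I$ is independent of the estimator's input. Under the null, $EZ=0$. Under the alternative, (9), (10) and Step 4 give

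$$EZ\ge\tfrac12\big\{\mu/4-\mu\upsilon-\mu H(2\mu+\upsilon)\big\}\ge\mu/10$$

for large $h$, because $H\mu\to0$ and $H\upsilon\to0$.

Average $C\mu^{-2}$ independent copies of $Z$ and compare the average with $\mu/20$. By Hoeffding's inequality, this test is correct with probability at least $2/3$ under both hypotheses. Sampling to polynomially many bits changes these probabilities negligibly. The running time is polynomial in $n=2^{O(\sqrt\ell)}$, which contradicts Assumption 4. ∎

### Proof of Corollary 1

Theorem 1 shows that every exponent below the stated values is attained. Algorithm 1 runs in polynomial time if we stop it when $\|y\|_\infty>n$, an event whose probability tends to zero. Theorem 2 gives the converse for polynomial-time estimators.

For the unrestricted converse, take $p=\lfloor n^\rho\rfloor$ and $b^*=\mathbf 1$. Place every sample at a vertex of the simplex, using each vertex between $n/(2p)$ and $2n/p$ times. Let $\beta_j^*=\pm\sqrt{p/n}$, with independent fair signs. This gives $p$ independent Gaussian testing problems with bounded signal-to-noise ratio. With probability tending to one, any estimator errs on a constant fraction of the signs. Its loss is then at least a constant multiple of $p/n$. ∎

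### Proof of Theorem 3

Placing the clade values on the nodes of the aggregating set shows that $\theta^*\in K_T$. By Lemma 2, it suffices to bound $\Xi(w)$ for a fixed $w\in[1,\Lambda]^n$.

Order the leaves depth first, so that every clade is an interval. If $\|v\|_T\le1$, then $v$ is a difference of two nondecreasing sequences with values in $[0,1]$. Under every probability measure, the class of such monotone functions has $L_2$ metric entropy at most $C/z$ at scale $z$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

We apply this with the mean composition $\bar x$ as the measure. Jensen's inequality gives $\|Xv\|^2\le n\sum_j\bar x_jv_j^2$. Moreover, for $\theta,\theta'\in\Theta$,

$$f_i(\theta)-f_i(\theta')=\frac{x_i^T(a-a')-f_i(\theta')\,x_i^T(b-b')}{b^Tx_i}.$$

It follows that

$$\|w\odot\{f(\theta)-f(\theta')\}\|\le\Lambda\big\{\|X(a-a')\|+M\|X(b-b')\|\big\}.$$

The set $\mathcal V=\{w\odot\Delta(\theta):\theta\in K_T\}$ contains zero. By the preceding bounds, its Euclidean metric entropy at scale $z$ is at most $CQ/z$, where $Q=kM\Lambda^2\sqrt n$.

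Let $Y(r)=\sup\{|\langle\varepsilon,v\rangle|:v\in\mathcal V,\ \|v\|\le r\}$. Dudley's entropy bound gives $EY(r)\le C\sqrt{Qr}$. Put

$$r_0^2=C_0\big\{(\Lambda^2Q)^{2/3}+\Lambda^2\log(1/\delta)\big\},$$

where $C_0$ is a large absolute constant. For $r\ge r_0$ we have $EY(r)\le r^2/(32\Lambda)$. Gaussian concentration then gives

$$\Pr\{Y(r)>r^2/(16\Lambda)\}\le\exp\{-r^2/(2048\Lambda^2)\}.$$

Take a union bound over $r=2^lr_0$, $l\ge0$. With probability at least $1-\delta/2$, every $v\in\mathcal V$ satisfies

$$4|\langle\varepsilon,v\rangle|\le\frac{\|v\|^2}{\Lambda}+\frac{r_0^2}{4\Lambda}.$$

On this event,

$$\Xi(w)\le\frac{r_0^2}{4\Lambda}\le C\big\{\Lambda^{5/3}(kM)^{2/3}n^{1/3}+\Lambda\log(1/\delta)\big\}.$$

Apply this to $w^*$ and $\mathbf 1$, use Lemma 2, and restore the scale $\sigma$. ∎

## References

Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. *Biometrika* 71, 323–330.

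Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2025). Near-optimal time-sparsity trade-offs for solving noisy linear equations. *STOC*.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5, 161–166.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50, 506–519.

Clausen, D. S. and Willis, A. D. (2022). Modeling complex measurement error in microbiome experiments to estimate relative abundances and detection effects. arXiv:2204.12733.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

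Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research* 19.

Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Li, G., Li, Y. and Chen, K. (2020). It's all relative: New regression paradigm for microbiome compositional data. arXiv:2011.05951.

Li, Z. and Wang, T. (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.

Lin, W., Shi, P., Feng, R. and Li, H. (2014). Variable selection in regression with compositional covariates. *Biometrika* 101, 785–797.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics* 43, 1089–1116.

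Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25, 387–413.

McLaren, M. R., Willis, A. D. and Callahan, B. J. (2019). Consistent and correctable bias in metagenomic sequencing experiments. *eLife* 8, e46923.

Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research* 25.

Sanathanan, C. K. and Koerner, J. (1963). Transfer function synthesis as a ratio of two complex polynomials. *IEEE Transactions on Automatic Control* 8, 56–58.

Shi, P., Zhou, Y. and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. *Biometrika* 109, 405–420.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *Journal of the American Statistical Association* 116, 887–900.

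Yu, Y. and Zhang, J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*.
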